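\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{example}[thm]{Example}
\newtheorem{remar}{Remark}[section]

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Si}{Si}
\def\RR{\mathbb R}\def\CC{\mathbb C}\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}\def\TT{\mathbb T}\def\E{\mathbb E}\def\PP{\mathbb P}
\def\cP{\mathcal P}\def\cS{\mathcal S}\def\cC{\mathcal C}\def\cE{\mathcal E}
\def\al{\alpha}\def\la{\lambda}\def\th{\theta}\def\de{\delta}
\def\ep{\epsilon}\def\vep{\varepsilon}\def\ga{\gamma}\def\Om{\Omega}
\def\vr{\varrho}\def\vphi{\varphi}\def\wt{\widetilde}\def\wh{\widehat}
\def\ii{\mathrm i}\def\dd{\mathrm d}\def\ee{\mathrm e}\def\hh{\mathsf h}

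\begin{document}

\title{Information thresholds for decaying periodicities hidden in arbitrary noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study observations $x(t)=w_t\sum_{n=1}^N\al_n\ee^{-\ii\la_nt}+\ep_t$, where $w_t$ is a known envelope of power-type decay and the $\ep_t$ are independent with a common, completely arbitrary law. We find a necessary and sufficient condition on this law for strongly consistent estimation of $N$, $\la_n$, and $\al_n$ for all signals. One estimator, which does not use the law, succeeds whenever the condition holds. When it fails, recovery depends on the amplitudes, and we determine the threshold by a coding theorem: the Shannon information accumulated up to time $T$ along every subtorus $H$ of the torus of phases has to exceed $\dim H\cdot\ln T$. The converse assumes, for $\dim H\ge2$, that the information rates exist as limits. For real sinusoids the conditions are those of a multiple-access capacity region. For instance, in noise uniform on $[0,1]$, the signal $at^{-1}\cos\la t$ has the threshold $a=\pi/(2\Si(\pi))$, while for $d$ such sinusoids the threshold is of order $\sqrt d$.
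\end{abstract}

MSC-classes: 94A12, 62F12, 62M15, 60G30, 94A24

\tableofcontents

\section{Introduction}

Consider the complex time series
\begin{equation}\label{e:x}
x(t)=w_t\,p(t)+\ep_t,\qquad p(t)=\sum_{n=1}^N\al_n\ee^{-\ii\la_nt},\qquad t\in\NN .
\end{equation}
The number $N\ge0$, the distinct frequencies $\la_n\in\RR/2\pi\ZZ$, and the amplitudes $\al_n\in\CC\setminus\{0\}$ of the signal $p$ are unknown. The variables $\ep_t$ are independent and identically distributed (i.i.d.) with an unknown law $\nu$ on $\CC$. The envelope $w_t>0$ is known, and throughout the paper it satisfies the following condition.
\begin{itemize}
\item[(W)] $w_t$ is non-increasing, $w_t=O(t^{-a})$ for some $a>0$, and $t^bw_t$ is non-decreasing for some $b\ge1$.
\end{itemize}
The main example is $w_t=t^{-\xi}$ with $\xi>0$. Division by $w_t$ turns \eqref{e:x} into an undamped signal in noise of growing scale.

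An \emph{estimator} is a sequence of signals $\wh p_m$, each a Borel function of $x(1),\dots,x(m)$. It is \emph{strongly consistent} on a class of signals if, for every $p$ in the class, almost surely (a.s.) $\wh p_m$ has exactly $N$ frequencies for large $m$, and its frequencies and amplitudes converge to those of $p$.

Karabash and Prestin \cite{KP} constructed strongly consistent estimators for undamped signals in heavy-tailed noise. Their method also covers $w_t=t^{-\xi}$ with $\xi<1/2$ when the noise is symmetric and has finite variance. They asked how far the assumptions on the noise and on the deterministic part can be weakened before consistent recovery becomes impossible \cite[Problem~1]{KP}.

The goal of this paper is to answer this question for the model \eqref{e:x} with no assumption on $\nu$. The tails of $\nu$ turn out to be irrelevant. What matters is its sensitivity to small translations, and the critical decay exponent can be any number in $[1/2,\infty]$. At a critical decay there is a threshold for the amplitudes. In general it is a joint condition on all the periodicities present.

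\textbf{Notation.} We write $\TT^d=(\RR/2\pi\ZZ)^d$, $\|\th\|$ for the distance from $\th\in\TT^d$ to $0$, and $|k|$ for the maximum norm of $k\in\ZZ^d$. A vector $\la\in\TT^d$ is \emph{generic} if $k\cdot\la\ne0$ in $\TT$ for all $k\ne0$. A \emph{subtorus} is a closed connected subgroup $H$, and $H^\perp=\{l\in\ZZ^d: l\cdot h=0\text{ for all }h\in H\}$. Integrals over tori and their cosets are taken with respect to normalized Haar measure.

By $\cP$ we denote the set of all signals $p$, with the convergence described above. It is a $\sigma$-compact metrizable space. Subspaces of $\CC=\RR^2$ are real subspaces. The Hellinger distance is defined by $\hh^2(P,Q)=\int(\sqrt{\dd P}-\sqrt{\dd Q})^2$. Recall that $\hh^2$ is jointly convex, weakly lower semicontinuous, and subadditive over products, and that $\hh$ dominates the total variation distance. Mutual information $I(\cdot\,;\cdot)$ is measured with natural logarithms. The constants $C$ may change from line to line.

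\section{Main results and employed techniques}\label{s:main}

Two fixed signals can be distinguished with probability one exactly when a series of squared Hellinger distances diverges. This is Kakutani's theorem \cite{Kak}, which Shepp \cite{Sh} related to the Fisher information of the noise. Unknown frequencies range over a continuum, and divergence of the series is then not enough. For Gaussian noise, one periodicity of known amplitude, and any non-increasing envelope, Lev, Peled, and Peres \cite[Theorem~1.3]{LPP} proved that recovery is possible if $\limsup(\ln T)^{-1}\sum_{t\le T}w_t^2$ exceeds one absolute constant, and that detection is impossible if it is below another. This is the closest earlier result known to us.

For non-Gaussian noise, the literature on periodicities gives sufficient conditions for the consistency of particular estimators, see \cite{NIK,KP,NK}. It is also classical that singularities of the noise density speed up the estimation of a location parameter \cite{IH}.

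Let $\nu_z$ be the law of $z+\ep_1$. For a subspace $U\subset\CC$, put
\[
\vr(z)=\hh(\nu,\nu_z),\qquad \Om_U(r)=\sup_{z\in U,\ |z|\le r}\vr(z)^2,\qquad D_T(U)=\sum_{t\le T}\Om_U(w_t).
\]
The function $\vr$ is even and subadditive. Hence $\Om_U(nr)\le n^2\Om_U(r)$ for $n\in\NN$, and
\[
V=\{u\in\CC: D_T(\RR u)=O(\ln T)\},\qquad V_0=\{u\in\CC: D_T(\RR u)=o(\ln T)\}
\]
are subspaces with $D_T(V)=O(\ln T)$ and $D_T(V_0)=o(\ln T)$. If the noise is real, then $V\subset\RR$.

We call a family of signals $(p_\la)_{\la\in\TT^d}$ \emph{unrecoverable} if, for every Borel map $F:\CC^\NN\to\cP$ and almost every (a.e.) $\la$, the event $F(x)=p_\la$ has probability zero when $p=p_\la$. The map $F$ sees the whole infinite record and may depend on $\nu$ and on the family. In particular, no estimator is strongly consistent on such a family.

\begin{thm}[recovery of all signals]\label{t:all}
\textup{(i)} There is an estimator, depending only on $w$, that is strongly consistent on $\cP$ for every law $\nu$ with $V=\{0\}$, that is, whenever
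\[
\limsup_{T\to\infty}\frac1{\ln T}\sum_{t\le T}\Om_{\RR u}(w_t)=\infty\qquad\text{for all }u\ne0 .
\]
\textup{(ii)} If $u\in V\setminus\{0\}$ and $\al>0$ is small enough, then the family $p_\la(t)=\al u\cos\la t$ is unrecoverable.
\end{thm}

Suppose now that $V\neq\{0\}$. The proof of Theorem \ref{t:all} shows that the component of $p$ orthogonal to $V$ causes no ambiguity, so we turn to $V$-valued signals. A \emph{waveform} is a trigonometric polynomial $g:\TT^d\to V$ whose spectrum spans $\RR^d$. It generates the signals $p_\la(t)=g(t\la)$. The basic examples are $\sum_n\al_n\ee^{-\ii\th_n}$ and $\sum_na_n\cos(\th_n+\phi_n)$.

Let $\Theta$ be uniform on $\TT^d$ and independent of the noise. For a subtorus $H$, condition on the coset $\Theta+H$ and put
\begin{gather*}
I_t(H)=I\bigl(\Theta;\,w_tg(\Theta)+\ep_t\ \big|\ \Theta+H\bigr),\\
C_T(H)=\sum_{t\le T}I_t(H),\qquad c(H)=\limsup_{T\to\infty}\frac{C_T(H)}{\ln T}.
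\end{gather*}

\begin{defin}
A signal is \emph{supercritical} if it equals $g(t\la)$, where $\la$ is generic and the waveform $g$ satisfies $c(H)>\dim H$ for every subtorus $H\ne\{0\}$.
\end{defin}

\begin{thm}[coding theorem]\label{t:code}
\textup{(i)} For every $\sigma$-compact set $\cS\subset\cP$ there is an estimator, depending only on $w$ and $\cS$, with the following property. It is strongly consistent on $\cS$ for every law $\nu$ such that all members of $\cS$ are supercritical and no two of them differ by a nonzero $V_0$-valued signal.

\textup{(ii)} Let $g$ be a waveform with $c(H)<\dim H$ for some subtorus $H$. If $\dim H\ge2$, assume that $C_T(H')/\ln T$ converges for all subtori $H'\subset H$. Then the family $p_\la(t)=g(t\la)$ is unrecoverable.
\end{thm}

\begin{remar}
In (i), the noise law, the number of periodicities, and the amplitudes are all unknown. The Diophantine vectors $\la$ are generic and form a $\sigma$-compact set of full measure, so $\sigma$-compactness excludes only a null set of frequencies.

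The condition on $V_0$ concerns only anisotropic complex noise. Indeed, if a supercritical signal exists, then $V_0\ne V$ by \eqref{e:cbound} below. Hence $V_0=\{0\}$ for real noise and for rotation invariant noise. In any case $V_0$ is at most a line, so the condition also holds when all frequencies lie in $(0,\pi)$.
\end{remar}

For real sinusoids, finitely many inequalities suffice.

\begin{cor}\label{c:real}
Let the noise be real with $V=\RR$, and let $p_\la(t)=\sum_{n=1}^da_n\cos(\la_nt+\phi_n)$ with $a_n>0$. For $S\subset\{1,\dots,d\}$, put $Y_S=\sum_{n\in S}a_n\cos\Theta_n$, and assume that the limits
\[
c(S)=\lim_{T\to\infty}\frac1{\ln T}\sum_{t\le T}I(Y_S;\,w_tY_S+\ep_t)
\]
exist. If $c(S)>|S|$ for all nonempty $S$, then $p_\la$ is supercritical for every generic $\la$. If $c(S)<|S|$ for some $S$, then the family $(p_\la)$ is unrecoverable.
\end{cor}

These are the Ahlswede--Liao inequalities for a multiple-access channel, see \cite[Chapter~4]{EK}. Each sinusoid acts as a sender who must transmit its frequency with precision $1/T$ by time $T$. Explicit thresholds are computed in Section \ref{ss:ex}.

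The proofs use the following ideas.
\begin{itemize}
\item Consistency is reduced to the statement that two independent samples from a posterior distribution coincide. The minimax step of this reduction follows Tsirelson's argument in \cite[Theorem~3.2]{LPP}. The two samples are compared by Hellinger tests on nets, in the manner of Le Cam \cite{LC}.
\item The bound $D_T(V)=O(\ln T)$ forces an averaged H\"older regularity of $\nu$. This lets us work with bounded, smoothed likelihood ratios for an arbitrary law.
\item The sequences $(t\la)_{t\in\NN}$ form a single deterministic code, so random coding is not available. We classify competing frequency vectors by their integer relations with the true one, and this is how subtori enter. Similar error events occur for linear codes over finite fields \cite{LFPNG}.
\item The converse is a truncated second moment argument, as in the theory of multiplicative chaos \cite{Be}. Here the truncation follows a flag of subtori. The reference measure is the law of a record with randomized phases, because pure noise may be singular to all the laws involved.
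\end{itemize}

\section{Consistent estimation under an unknown noise law}

\subsection{Twins and the construction of estimators}

We reserve the times $Z=\{2^{i^2}:i\in\NN\}$ for learning $\nu$, and write $x^\circ=(x(t))_{t\notin Z}$. Note that $|Z\cap[1,2^j]|\le\sqrt j$.

Given a Borel probability measure (a \emph{prior}) on $\cS\subset\cP$, draw $p$ from it and generate $x$. Then draw $p'$ from the conditional law of $p$ given $x^\circ$, conditionally independently of $p$. We call $p,p'$ \emph{twins}. The triples $(p,p',x^\circ)$ and $(p',p,x^\circ)$ have the same law. We say that $\nu$ \emph{resolves} $\cS$ if $p=p'$ a.s. for every prior on $\cS$.

\begin{prop}\label{p:est}
For every $\sigma$-compact $\cS\subset\cP$ there is an estimator, depending only on $w$ and $\cS$, that is strongly consistent on $\cS$ for every $\nu$ that resolves $\cS$.
\end{prop}

\begin{proof}
\emph{Step 1.} Write $\cS$ as an increasing union of nonempty compact sets $\cS_k$. On $\cS_k$ the number of frequencies is bounded by some $N_k\ge1$. The continuous map $\iota_k(p)=(p(1),\dots,p(2N_k))$ is injective there, since Vandermonde matrices are invertible. Choose $\de_k>0$ such that $|\iota_k(p)-\iota_k(p')|\le2\de_k$ implies $\dist(p,p')\le1/k$ on $\cS_k$.

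Consider bounded Lipschitz functions $\vphi$ of finitely many coordinates of $x^\circ$, with values in $\CC^{2N_k}$. The risk $r(\vphi,p,\nu)=\E|\vphi(x^\circ)-\iota_k(p)|^2$ is convex in $\vphi$ and continuous in $(p,\nu)$. Call $\vphi$ \emph{$k$-good for $\nu$} if $\max_{p\in\cS_k}r(\vphi,p,\nu)<2^{-k}\de_k^2$.

If $\nu$ resolves $\cS$, a $k$-good function exists. Otherwise, in $C(\cS_k)$, the convex set of functions majorizing some $r(\vphi,\cdot,\nu)$ is disjoint from the open convex set $\{f<2^{-k}\de_k^2\}$. The Hahn--Banach theorem then gives a prior on $\cS_k$ under which every $\vphi$ has mean risk at least $2^{-k}\de_k^2$. But under this prior $p$ is a.s. a function of $x^\circ$, and the functions $\vphi$ are dense in $L^2$. This is a contradiction.

The laws for which a given $\vphi$ is $k$-good form a weakly open set. By the Lindel\"of property, there is a list $\vphi_{k,1},\vphi_{k,2},\dots$ that contains a $k$-good function for every law that has one.

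\emph{Step 2.} Metrize weak convergence by $\sum_i2^{-i}|\int f_i\,\dd(\nu-\nu')|$, with suitable $1$-Lipschitz functions $f_i$ bounded by $1$. Let $\wh\nu_n$ be the empirical law of the first $n$ observations at times in $Z$. Since $\sum_{t\in Z}w_t<\infty$, Hoeffding's inequality gives $\dist(\wh\nu_n,\nu)\le n^{-1/3}$ for all large $n$, a.s.

For each $k$, wait for the first $n\ge k$ for which there is $i\le n$ such that $\wh\nu_n$ is at distance greater than $n^{-1/3}$ from the closed set of laws for which $\vphi_{k,i}$ is not $k$-good. Take the least such $i$. Let $\wt p_k\in\cS_k$ be a Borel choice of a minimizer of $|\iota_k(\cdot)-\vphi_{k,i}(x^\circ)|$.

If $\nu$ resolves $\cS$, then a.s. every wait ends, and for large $k$ the selected function is $k$-good for $\nu$. The selection is independent of $x^\circ$. Conditioning on it and using the Chebyshev and Borel--Cantelli lemmas, we get $\dist(\wt p_k,p)\le1/k$ for large $k$, a.s. At time $m$, output $\wt p_k$ with the largest $k\le m$ for which it has already been determined, and the zero signal if there is no such $k$.
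\end{proof}

To compare twins we may add artificial noise. For $j\in\NN$, let $\mu_j$ be the convolution of $\nu$ with some probability measure, and let $\vr_j$ be the function $\vr$ of $\mu_j$. For a sequence $q$, put
\[
E_j(q)=\sum_{t\le2^j}\vr_j(w_tq(t))^2 .
\]
The functional $E_j^{1/2}$ is subadditive.

\begin{lem}\label{l:twins}
Let $n_j\ge\sqrt j$, and let $p\mapsto p^{(j)}$ be Borel maps from $\cS$ to $\CC^\NN$. Suppose that each $p\in\cS$ is assigned a set $\cC(p)\subset\cS$, and that
\begin{itemize}
\item[(a)] $E_j(p-p^{(j)})=O(j^{-4})$;
\item[(b)] $\cC(p)$ is a countable union of sets, on each of which $p'\mapsto p'^{(j)}$ takes at most $\exp O(n_j)$ values.
\end{itemize}
If twins satisfy $p'\in\cC(p)$ a.s., then $E_j(p-p')=O(n_j)$ a.s.
\end{lem}

\begin{proof}
Add auxiliary noise, independent of $(p,p',x)$, to the observations with $t\le2^j$, $t\notin Z$, so as to obtain a vector $y_j$ with noise law $\mu_j$. Let $Q_j(p)$ be the law that $y_j$ would have if the signal were $p^{(j)}$. By (a), its total variation distance from the law of $y_j$ given $p$ is $O(j^{-2})$.

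Say that $p$ \emph{beats} $p'$ at stage $j$ if the density of $Q_j(p)$ with respect to $Q_j(p)+Q_j(p')$ exceeds $1/2$ at $y_j$. We define the density as a lower limit of ratios over dyadic cubes, with $0/0=1/2$. This makes the relation Borel, and two signals never beat each other. The $Q_j(p)$-probability that $p$ does not beat $p'$ is at most
\[
\int\sqrt{\dd Q_j(p)\,\dd Q_j(p')}\le\exp\bigl(-\tfrac12E_j(p^{(j)}-p'^{(j)})+\sqrt j\bigr).
\]
Fix $p$, and apply the union bound and the Borel--Cantelli lemma on each set in (b). It follows that a.s., for every $p'\in\cC(p)$, there is $K$ such that $p$ beats $p'$ at all large stages $j$ with $E_j(p^{(j)}-p'^{(j)})\ge Kn_j$.

For twins this holds a.s. in both orders. Hence $E_j(p^{(j)}-p'^{(j)})=O(n_j)$, and (a) completes the proof.
\end{proof}

\subsection{Hellinger sums along a signal}

A superscript $\mu$ on $\vr$ or $\Om$ means that $\nu$ is replaced by $\mu$.

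\begin{lem}\label{l:sample}
Let $q\in\cP$, and let $U$ be the span of its values. There are $C$ and $T_0$, depending only on $q$ and $w$, such that for every law $\mu$ with $\vr^\mu$ continuous on $U$ and all integers $T'\ge\max(T,T_0)$,
\[
\sum_{t\le T}\Om^\mu_U(w_t)\le C\sum_{t\le T'}\vr^\mu(w_tq(t))^2+CT\,\Om_U^\mu(w_{T'}).
\]
\end{lem}

\begin{proof}
Assume $q\ne0$. The function $1-(\vr^\mu)^2/2$ is positive definite, since its value at $z-z'$ is $\int\sqrt{\dd\mu_z\,\dd\mu_{z'}}$. By Bochner's theorem, there is a probability measure $\sigma$ on $U$ with
\[
\vr^\mu(z)^2=2\int(1-\cos\langle\eta,z\rangle)\,\dd\sigma(\eta),\qquad z\in U .
\]
Hence $\Om^\mu_U(r)\le4\int\min(r^2|\eta|^2,1)\,\dd\sigma$. Put $\kappa=4^{-b}/\|q\|_\infty$. Averaging the displayed identity over the ball of radius $w_{T'}$ gives $\sigma\{|\eta|>\kappa/w_{T'}\}\le C\Om^\mu_U(w_{T'})$. So it suffices to prove
\begin{equation}\label{e:cos}
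\sum_{t\le T'}\min(w_t^2|\eta|^2,1)\le C\sum_{t\le T'}\bigl(1-\cos\langle\eta,w_tq(t)\rangle\bigr)\qquad\text{for }|\eta|\le\kappa/w_{T'} .
\end{equation}

For a unit vector $\eta\in U$, the trigonometric sum $\langle\eta,q(t)\rangle$ is nonzero, so it has positive mean square. Its quadratic averages over long intervals converge uniformly in $\eta$ and in the position of the interval. Thus there is $L$ such that these averages are bounded below on all intervals of length between $L$ and $2L$. By (W), $w_t$ varies by a bounded factor on such an interval.

Let $t_0$ be the least $t$ with $w_t|\eta|\|q\|_\infty\le1$. Then $t_0\le\lceil T'/4\rceil$. For large $T'$, split $[t_0,T']$ into intervals as above, and use $1-\cos s\ge s^2/4$ for $|s|\le1$. We find that the right side of \eqref{e:cos} dominates $|\eta|^2\sum_{t_0\le t\le T'}w_t^2$. If $t_0>1$, then $w_t|\eta|\ge\kappa$ for $t\le2t_0$, so this quantity is at least $\kappa^2t_0$. This accounts for the terms with $t<t_0$ and proves \eqref{e:cos}.
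\end{proof}

\subsection{Proof of Theorem \ref{t:all} (i)}

We show that, for every $\nu$ and every prior on $\cP$, the difference of twins is a.s. $V$-valued. If $V=\{0\}$, this means that $\nu$ resolves $\cP$, and Proposition \ref{p:est} applies.

Suppose that $p-p'$ is a.s. $U$-valued, where $U\neq\{0\}$ is a subspace. Initially $U=\CC$. Let $\mu_j$ be the convolution of $\nu$ with the centered Gaussian law on $U$ of covariance $w_{2^j}^2\,\mathrm{Id}$. Convolution decreases Hellinger distances, so
\begin{equation}\label{e:gauss}
\vr_j\le\vr_{j+1},\qquad \vr_j(z)\le|z|/w_{2^j}\quad\text{for }z\in U .
\end{equation}
Define the subspace $U'=\{u\in U:\sum_{t\le2^j}\Om^{\mu_j}_{\RR u}(w_t)=O(j)\}$.

\emph{Step 1: $p-p'$ is a.s. $U'$-valued.} Round the frequencies of $p$, and the real and imaginary parts of its amplitudes, to multiples of $2^{-(b+2)j}$. Let $p^{(j)}$ have the $U$-component of the rounded signal and the $U^\perp$-component of $p$ itself. By \eqref{e:gauss} and the bound $w_{2^j}\ge2^{-bj}w_1$, we have $E_j(p-p^{(j)})=O(2^{-j})$.

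Let $\cC(p)$ be the set of signals with the same $U^\perp$-component as $p$. Bounding the number of frequencies and the amplitudes, we see that condition (b) of Lemma \ref{l:twins} holds with $n_j=j$. So $E_j(p-p')=O(j)$ a.s.

Apply Lemma \ref{l:sample} with $q=p-p'$, $\mu=\mu_j$, $T=2^j$, and $T'=2^{Bj}$. If $B$ is a large fixed integer, then \eqref{e:gauss} and (W) bound its right side by $CE_{Bj}(q)+o(1)=O(j)$. Thus $q$ is $U'$-valued.

\emph{Step 2: if $U'=U$, then $U\subset V$.} In this case $\sum_{t\le2^j}\Om^{\mu_j}_U(w_t)\le Cj$, and so $\Om^{\mu_j}_U(w_{2^j})\le Cj2^{-j}$ by monotonicity. The law $\mu_{j-1}$ is obtained from $\mu_j$ by adding a Gaussian vector $G\in U$ with $\E|G|^2\le Cw_{2^j}^2$. By convexity and subadditivity,
\[
\hh^2(\mu_{j-1},\mu_j)\le\E\,\vr_j(G)^2\le\E(1+|G|/w_{2^j})^2\,\Om^{\mu_j}_U(w_{2^j})\le Cj2^{-j}.
\]
Since $\mu_j\to\nu$ weakly, summation gives $\hh^2(\mu_j,\nu)\le Cj2^{-j}$. As $\vr\le\vr_j+2\hh(\mu_j,\nu)$, we obtain $D_{2^j}(U)=O(j)$. Hence $U\subset V$.

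So, as long as $U\not\subset V$, Step 1 lowers the dimension of $U$. After at most two repetitions we have $U\subset V$. \qed

\section{Smoothed likelihood ratios}

From now on $V\ne\{0\}$, and $g,g'$ are $V$-valued trigonometric polynomials. The constants $C$ in this section \emph{do not depend on the subtorus $H$}.

\subsection{H\"older estimates}

\begin{lem}\label{l:A}
Let $\ga=1/(2b)$. There is a non-increasing sequence $(A_t)$ such that
\[
\sum_{t\le T}A_t\le C\ln2T,\qquad \vr(w_tz)^2\le A_t(|z|^\ga+|z|^2)\quad\text{for }z\in V .
\]
In particular, $\vr$ is continuous on $V$, and $\sum_tA_t(\ln2t)^{-3/2}<\infty$.
\end{lem}

\begin{proof}
By (W), $2^{-bk}w_t\le w_{2^kt}$. By monotonicity,
\[
\sum_{t\le T}\Om_V(2^{-bk}w_t)\le2^{-k}D_{2^kT}(V)\le C2^{-k}(k+\ln2T).
\]
So $A_t=4\sum_{k\ge0}2^{k/2}\Om_V(2^{-bk}w_t)$ satisfies the first bound. For $0<|z|\le1$, the second bound follows by choosing $k$ with $2^{-b(k+1)}<|z|\le2^{-bk}$. For $|z|>1$ it follows from subadditivity. The series converges by partial summation.
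\end{proof}

Let $\Phi$ be a random vector in $V$, independent of the noise, with density $f$ proportional to $(1+|v|)^{-5}$. It has finite second moment. For $z\in V$ and $2\le M\le\infty$, let
\[
P_t^M(z)\quad\text{be the law of}\quad w_t(z+\Phi/M)+\ep_t .
\]
For $z,z'$ in a bounded set and $t\le t'\le2t$, convexity, (W), and Lemma \ref{l:A} give
\begin{equation}\label{e:hold}
\hh^2\bigl(P^M_t(z),P^{M'}_{t'}(z')\bigr)\le CA_t\Bigl(|z-z'|+\Bigl|\frac1M-\frac1{M'}\Bigr|+\frac{t'-t}t\Bigr)^\ga .
\end{equation}

For finite $M$, let $f_{M,z}$ be the density of $z+\Phi/M$. Let $\ell^M_t(x,z)$ be the integral of $f_{M,z}/f$ with respect to a regular conditional law of $\Phi$ given $w_t\Phi+\ep_t=x$. This is a density of $P_t^M(z)$ with respect to the law of $w_t\Phi+\ep_t$. For all $x$ and bounded $z$,
\begin{equation}\label{e:ell}
C^{-1}M^{-4}\le\ell_t^M(x,z)\le CM^2 .
\end{equation}
Given $g$ and $H$, put
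\[
Q_t^{M,H}(\th)=\int_HP^M_t(g(\th+h))\,\dd h,\qquad
R_t^{M,H}(x,\th)=\frac{\ell^M_t(x,g(\th))}{\int_H\ell^M_t(x,g(\th+h))\,\dd h}.
\]
Thus $R_t^{M,H}(\cdot,\th)$ is a density of $P^M_t(g(\th))$ with respect to $Q_t^{M,H}(\th)$, and
\begin{equation}\label{e:mean1}
\int_HR_t^{M,H}(x,\th+h)\,\dd h=1\qquad\text{for all }x,\th .
\end{equation}
By convexity, the estimate \eqref{e:hold} passes to the mixtures $Q_t^{M,H}$.

\begin{lem}\label{l:elem}
Let $P_0,P_1,P_2$ be laws with pairwise squared Hellinger distances at most $A$. Let $R=\dd P_1/\dd P_2$ take values in $[1/B,B]$ everywhere, where $B\ge\ee$. Let either $F(s)=\ln s$ and $L=\ln B$, or $F(s)=s-1$ and $L=B$. Let $0\le\de\le1$.
\begin{itemize}
\item[(i)] $0\le\int F(R)\,\dd P_1\le CLA$ and $\int F(R)^2\,\dd P_0\le CL^2A$.
\item[(ii)] If $\hh^2(P_0,P_0')\le\de^2A$, then $|\int F(R)\,\dd(P_0-P_0')|\le CL\de A$.
\item[(iii)] Let $P_0',P_1',P_2'$ be another such triple, with $\hh^2(P_i,P_i')\le\de^2A$. If all mutual densities within each triple are at most $B$, then
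$|\int F(R)\,\dd P_0-\int F(R')\,\dd P_0'|\le CB^C\de A$.
\end{itemize}
\end{lem}

\begin{proof}
Let $u_i$ and $u_i'$ be the square roots of the densities with respect to a common dominating measure. For $1/B\le s\le B$,
\[
0\le sF(s)-s+1\le CL(\sqrt s-1)^2,\qquad sF(s)^2\le CL^2(\sqrt s-1)^2 .
\]
Integration against $P_2$ gives (i) with $P_1$ in place of $P_0$. To pass to $P_0$, use $\|F(R)u_0\|_2\le\|F(R)u_1\|_2+L\|u_0-u_1\|_2$. The left side in (ii) is at most $\|u_0-u_0'\|_2\|F(R)(u_0+u_0')\|_2$, so (ii) follows from (i).

For (iii), write $\int F(R)\,\dd P_0=\int G(u_0,u_1,u_2)$, where
\[
G(u)=u_0^2F(u_1^2/u_2^2)-u_1^2+u_2^2 .
\]
On the convex cone $\{0\le u_i\le\sqrt Bu_j\text{ for all }i,j\}$, the function $G$ is homogeneous of degree two, and its second derivatives are bounded by $CB^C$. Its gradient vanishes on the diagonal. Hence $|\nabla G(u)|\le CB^C(|u_0-u_1|+|u_1-u_2|)$. Integrate this along the segment from $u$ to $u'$ and apply the Cauchy--Schwarz inequality.
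\end{proof}

Put $i_t^{M,H}(\th)=\int\ln R_t^{M,H}(\cdot,\th)\,\dd P_t^M(g(\th))$. Its mean over $\th$, denoted by $I^M_t(H)$, is the conditional information of the smoothed channel. We also write $I^\infty_t(H)=I_t(H)$.

\begin{lem}\label{l:info}
With $C$ depending on $g$ only through an upper bound for $\|g\|_\infty$,
\[
|I_t(H)-I^M_t(H)|\le CA_tM^{-\ga/3},\qquad I^M_t(H)\le C\ln M\cdot\Om_V(2\|g\|_\infty w_t).
\]
\end{lem}

\begin{proof}
For $2\le M'\le\infty$, the number $I_t^{M'}(H)$ is the relative entropy of $P^{M'}_t(g(\th))(\dd x)\,\dd\th$ with respect to $Q^{M',H}_t(\th)(\dd x)\,\dd\th$. By \eqref{e:mean1}, $R_t^{M,H}$ has mean one under the latter measure. Jensen's inequality, Lemma \ref{l:elem}~(ii), \eqref{e:hold}, and \eqref{e:ell} give
\[
I_t^{M'}(H)\ge\iint\ln R_t^{M,H}\,\dd P_t^{M'}(g(\th))\,\dd\th\ge I^M_t(H)-CA_t\ln M\,\Bigl|\frac1M-\frac1{M'}\Bigr|^{\ga/2}.
\]
The choice $M'=\infty$ gives the required lower bound for $I_t(H)$. Applying the inequality to the pairs $(2^{k+1}M,2^kM)$ and summing, we get $I_t^{2^kM}(H)\le I^M_t(H)+CA_tM^{-\ga/3}$ for all $k$. Lower semicontinuity of relative entropy gives the upper bound. The second assertion is Lemma \ref{l:elem}~(i).
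\end{proof}

In particular, $c(H)$ is finite, and for every $M\geq 2$,
\begin{equation}\label{e:cbound}
c(H)\le CM^{-\ga/3}+C\ln M\cdot\limsup_{T\to\infty}\frac1{\ln T}\sum_{t\le T}\Om_V(2\|g\|_\infty w_t).
\end{equation}

\subsection{Averaging along orbits}

\begin{lem}\label{l:avg}
Let $\tau,K\ge1$. For $\tau<t\le T$, let $\Psi_t:\TT^n\to\RR$ satisfy $|\Psi_t|\le BA_t$ and
\[
|\Psi_t(\th)-\Psi_{t'}(\th')|\le BA_t\bigl(\|\th-\th'\|+(t'-t)/t\bigr)^{\ga/2},\qquad t\le t'\le\min(2t,T).
\]
Suppose that $\|k\cdot\omega\|\ge K/\tau$ for every $k$ with $|k|\le K$ at which some $\Psi_t$ has a nonzero Fourier coefficient. Then
\[
\Bigl|\sum_{\tau<t\le T}\Psi_t(t\omega)\Bigr|\le CBK^{-\ga/(2n+4)}\ln2T .
\]
\end{lem}

\begin{proof}
Put $L=K^{1/(n+2)}$. Split the range of summation into blocks of length $m=\lceil\tau/L\rceil$, the last one possibly shorter. On a block starting at $t_0$, replace $\Psi_t$ by the Fej\'er mean of $\Psi_{t_0}$ of degree $\lfloor L\rfloor$ in each variable. This changes each term by at most $CBA_{t_0}L^{-\ga/2}$.

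The Fej\'er mean has at most $(3L)^n$ harmonics. The sum of each over the block is at most $\pi BA_{t_0}\tau/K$ in modulus. So the block contributes at most $CBL^{-\ga/2}mA_{t_0}$. Finally, $m\le t_0$ and $mA_{t_0}\le\sum_{t_0-m<t\le t_0}A_t$. These ranges are disjoint, and Lemma \ref{l:A} completes the proof.
\end{proof}

Let $\PP_\la$ be the law of the record with signal $g(t\la)$. We also use the increasingly accurate smoothing
\[
M_t=(\lceil\log_2t\rceil+2)^{6/\ga},\qquad \wt\PP_\la=\bigotimes_tP_t^{M_t}(g(t\la)).
\]
The sequence $M_t$ is constant on each interval $(2^j,2^{j+1}]$. By Lemma \ref{l:A},
\begin{equation}\label{e:summ}
\sum_tA_tM_t^{-\ga/3}<\infty,\qquad \sum_t\frac{A_t\ln^2M_t}{\ln^22t}<\infty .
\end{equation}

\begin{lem}[wrong frequencies]\label{l:wrong}
\textup{(i)} Let $R_t^{M,H}$ be built from $g':\TT^{d'}\to V$, and let $\vep>0$. There are $K$ and $C$, independent of $H\subset\TT^{d'}$, with the following property. If $\tau\ge1$ and
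\[
\|k\cdot\la+l\cdot\la'\|\ge K/\tau\qquad\text{for all }|k|,|l|\le K\text{ with }l\notin H^\perp,
\]
then $\E\prod_{\tau<t\le T}R_t^{M,H}(x(t),t\la')\le CT^\vep$ for all $T\ge\tau$, both under $\PP_\la$ and under $\wt\PP_\la$.

\textup{(ii)} Let $g'=g$ and $K_j=j^\kappa$, where $\kappa$ is a sufficiently large constant. Call $j\ge1$ \emph{resonant} if $\|k\cdot\la+l\cdot\la'\|<K_j2^{-j}$ for some $|k|,|l|\le K_j$ with $l\notin H^\perp$. If $j$ is not resonant and $J\subset(2^j,2^{j+1}]$ is an interval, then $\E\prod_{t\in J}R^{M_t,H}_t(x(t),t\la')\le\exp(Cj^{-2})$ under $\wt\PP_\la$.
\end{lem}

\begin{proof}
By independence, $\E\prod R_t\le\exp\sum\E(R_t-1)$. For finite $M'$, put
\[
\Psi_t(\th,\th')=\int\bigl(R_t^{M,H}(\cdot,\th')-1\bigr)\,\dd P_t^{M'}(g(\th)).
\]
By \eqref{e:mean1}, the Fourier coefficients of $\Psi_t$ at $(k,l)$ vanish for $l\in H^\perp$. By Lemma \ref{l:elem}, \eqref{e:hold}, and \eqref{e:ell}, these functions satisfy the bounds of Lemma \ref{l:avg} with $B=C(MM')^C$.

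In (i), Lemma \ref{l:elem}~(ii) shows that $\E(R_t-1)$ differs from $\Psi_t(t\la,t\la')$ by at most $C_MA_t(M'^{-\ga/2}+M_t^{-\ga/2})$. Choose $M'$ large, then choose $K$ large, and apply \eqref{e:summ} and Lemma \ref{l:avg}.

In (ii), take $M=M'=M_t$. Then $B\le Cj^C$, so the bound of Lemma \ref{l:avg} is $O(j^{-2})$ for large $\kappa$.
\end{proof}

\begin{lem}[true frequencies]\label{l:true}
For every $\vep>0$ there are an integer $M$ and $\de>0$ such that the following holds for every subtorus $H\subset\TT^d$.

\textup{(i)} Let $\la$ be generic and $T\|\la_T-\la\|\to0$. Let $R_t^{M,H}$ be built from $g'$, where $\|g'-g\|_\infty\le\de$. Under $\PP_\la$, the sum $\sum_{t\le T}\ln R_t^{M,H}(x(t),t\la_T)$ has variance $O(\ln T)$, and its mean is within $\vep\ln T$ of $C_T(H)$ for large $T$.

\textup{(ii)} Let $g'=g$. For a.e. $\la$, $\wt\PP_\la$-a.s., both sums
\[
\sum_{t\le T}\ln R_t^{M,H}(x(t),t\la),\qquad\sum_{t\le T}\ln R_t^{M_t,H}(x(t),t\la)
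\]
are within $\vep\ln T$ of $C_T(H)$ for large $T$.
\end{lem}

\begin{proof}
By Lemma \ref{l:elem}, the mean zero functions $i_t^{M,H}-I^M_t(H)$, built from $g$, satisfy the bounds of Lemma \ref{l:avg} with $B=CM^C$. If $\la$ is generic, that lemma applies with any $K$ once $\tau$ is large. Together with Lemma \ref{l:info}, this gives
\begin{equation}\label{e:isum}
\Bigl|\sum_{t\le T}i^{M,H}_t(t\la)-C_T(H)\Bigr|\le\bigl(CM^{-\ga/3}+o(1)\bigr)\ln T .
\end{equation}

(i) The variance bound follows from Lemma \ref{l:elem}~(i). By parts (ii) and (iii) of that lemma, the mean of the $t$-th term differs from $i_t^{M,H}(t\la)$ by at most
\[
CA_tM^{-\ga/2}\ln M+C_MA_t\bigl(\de+T\|\la_T-\la\|\bigr)^{\ga/2}.
\]
Choose $M$ large, then $\de$ small, and use \eqref{e:isum}.

(ii) By Lemma \ref{l:elem}~(i), \eqref{e:summ}, and Kolmogorov's strong law, each sum a.s. differs from its mean by $o(\ln T)$. The mean of the first sum is estimated as in (i), with the additional summable errors $C_MA_tM_t^{-\ga/2}$.

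The mean of the second sum is $\sum_{t\le T}i_t^{M_t,H}(t\la)$. By the Borel--Cantelli lemma, for a.e. $\la$ and all large $j$ we have $\|k\cdot\la\|\ge j^\kappa2^{-j}$ whenever $0<|k|\le j^\kappa$. Take $\kappa$ large and apply Lemma \ref{l:avg} on dyadic intervals. It shows that this mean is $\sum_{t\le T}I_t^{M_t}(H)+O(1)$, which equals $C_T(H)+O(1)$ by Lemma \ref{l:info} and \eqref{e:summ}.
\end{proof}

\section{Thresholds for amplitudes}

\subsection{Proof of Theorem \ref{t:code} (i)}

By Proposition \ref{p:est}, it is enough to show that $\nu$ resolves $\cS$. For each $d'$, fix a countable, uniformly dense set of $V$-valued trigonometric polynomials $g'$ on $\TT^{d'}$. For $\la'\in\TT^{d'}$, let $[\la']_j$ be its rounding to the grid of mesh $2\pi/(j2^j)$. For such $g'$, an integer $M\ge2$, and a subtorus $H\subset\TT^{d'}$, define the \emph{score}
\[
s(\la';g',M,H)=\limsup_{j\to\infty}\frac1{\ln2^j}\sum_{t\le2^j}\ln R_t^{M,H}\bigl(x(t),t[\la']_j\bigr),
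\]
where $R_t^{M,H}$ is built from $g'$. The terms are bounded, so the times in $Z$ do not affect the score. It is therefore a function of $x^\circ$. We call $\la'$ \emph{accepted} if for every subtorus $H\ne\{0\}$ there are $g'$ and $M$ with $s(\la';g',M,H)>\dim H$.

Let the true signal $p(t)=g(t\la)$ be supercritical. Let $G(p)$ be the countable group of those $\omega\in\TT$ for which a positive multiple of $\omega$ is an integer combination of the frequencies of $p$. These frequencies are the numbers $-k\cdot\la$ with $k$ in the spectrum of $g$. As the spectrum spans $\RR^d$, all coordinates of $\la$ belong to $G(p)$.

\emph{Step 1: a.s. $\la$ is accepted.} Since $C_T(H)$ is non-decreasing, the upper limit $c(H)$ is attained along a sequence of powers of two. Lemma \ref{l:true}~(i) and Chebyshev's inequality along this sequence give $s(\la;g',M,H)\ge c(H)-\vep$ a.s., for suitable $g'$ and $M$. Take $\vep<c(H)-\dim H$, and note that there are countably many subtori.

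\emph{Step 2: a.s. all coordinates of every accepted vector lie in $G(p)$.} For $\la'\in\TT^{d'}$, the group $\{l\in\ZZ^{d'}:l\cdot\la'\in G(p)\}$ has torsion-free quotient. So it equals $H^\perp$ for a subtorus $H=H(\la')$. We must show that no $\la'$ with $H(\la')\ne\{0\}$ is accepted.

Fix $H\ne\{0\}$, $g'$, $M$, and a rational $\vep>0$, and take $K$ from Lemma \ref{l:wrong}~(i). The vectors with $H(\la')=H$ lie in countably many cosets of $H$. They satisfy $k\cdot\la+l\cdot\la'\ne0$ for all $k$ and all $l\notin H^\perp$. Hence they are covered by countably many sets $W$, each contained in one coset, on each of which
\[
\|k\cdot\la+l\cdot\la'\|\ge2\eta\qquad\text{for }|k|,|l|\le K,\ l\notin H^\perp,
\]
with some $\eta=\eta(W)\in(0,1)$.

On $W$, the rounding $[\la']_j$ takes at most $C_W(j2^j)^{\dim H}$ values. For large $j$, each of them satisfies the hypothesis of Lemma \ref{l:wrong}~(i) with $\tau=K/\eta$. The factors with $t\le\tau$ are bounded. By Markov's inequality,
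\[
\PP_\la\Bigl(\sup_{\la'\in W}\prod_{t\le2^j}R_t^{M,H}(x(t),t[\la']_j)\ge2^{j(\dim H+2\vep)}\Bigr)=O\bigl(j^{\dim H}2^{-j\vep}\bigr).
\]
This is summable, and we made only countably many choices. So a.s. $s(\la';g',M,H(\la'))\le\dim H(\la')$ for all $g'$, all $M$, and all $\la'$ with $H(\la')\neq\{0\}$.

\emph{Step 3.} Let $p,p'$ be twins for a prior on $\cS$. Apply Step 1 to $(p',x^\circ)$ and Step 2 to $(p,x^\circ)$. The events concerned are analytic or coanalytic, so Fubini's theorem applies to them. We conclude that a.s. $p'$ belongs to the set $\cC(p)$ of members of $\cS$ with all frequencies in $G(p)$.

Use Lemma \ref{l:twins} with $\mu_j=\nu$. Define $p^{(j)}$ by keeping the frequencies of $p$, rounding its amplitudes to a grid of mesh $j^{-5/\ga}$, and projecting the values onto $V$. Lemma \ref{l:A} gives condition (a). The group $G(p)$ has countably many finite subsets. For fixed frequencies and bounded amplitudes, the rounding takes $j^{O(1)}$ values. So (b) holds with $n_j=\sqrt j$, and $E_j(p-p')=O(\sqrt j)$ a.s.

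Let $U\subset V$ be the span of the values of $p-p'$. Lemma \ref{l:sample}, with $\mu=\nu$, $T=2^j$, and $T'=2^{2j}$, gives
\[
D_{2^j}(U)\le O(\sqrt j)+C2^j\,2^{-2j}D_{2^{2j}}(V)=o(j).
\]
Thus $p-p'$ is $V_0$-valued, and $p=p'$ by the assumption on $\cS$. \qed

\subsection{A criterion for unrecoverability}

\begin{prop}\label{p:conv}
Let $g$ be a waveform, $H$ a subtorus of dimension $r\ge1$, and $0\le\beta<1$. Suppose that $c(H)\le\beta r$, and that for every subtorus $H'\subset H$ with $H'\ne\{0\}$,
\begin{equation}\label{e:sub}
\sum_{\tau<t\le T}\bigl(I_t(H)-I_t(H')\bigr)\le\beta(r-\dim H')\ln\frac T\tau+o(\ln T)
\end{equation}
uniformly in $\tau\in[1,T]$. Then the family $p_\la(t)=g(t\la)$ is unrecoverable.
\end{prop}

\begin{proof}
\emph{Step 1: reductions.} Fix $d$ linearly independent vectors $k$ in the spectrum of $g$. For generic $\la$, the numbers $-k\cdot\la$ are frequencies of $p_\la$. So $p_\la$ determines a finite list containing $\la$. It therefore suffices to prove that every Borel function $\wh\la$ of the record satisfies $\PP_\la(\wh\la=\la)=0$ for a.e. $\la$.

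It also suffices to prove this with $\wt\PP_\la$ in place of $\PP_\la$. Indeed, by Fubini's theorem the statement for $\wt\PP_\la$ extends to randomized $\wh\la$. Let $\eta>0$. By \eqref{e:hold} and \eqref{e:summ}, there is $n$ such that, for all $\la$, the laws of $(x(t))_{t>n}$ under $\PP_\la$ and $\wt\PP_\la$ are within $\eta$ in total variation. Since $\vr$ is continuous on $V$, we can split $\TT^d$ into finitely many cells, on each of which the $\PP_\la$-law of $(x(t))_{t\le n}$ is within $\eta$ of a fixed law. Given a cell, replace the first $n$ entries of a $\wt\PP_\la$-record by an independent sample from this fixed law, and apply $\wh\la$. We obtain $\PP_\la(\wh\la=\la)\le2\eta$ for a.e. $\la$ in the cell.

\emph{Step 2: truncation.} Fix a small $\vep>0$, depending only on $\beta$ and $r$. Take $M$ from Lemma \ref{l:true}, and then $K\ge1$ from Lemma \ref{l:wrong}~(i) with $g'=g$. Let $\mathcal H$ be the finite family consisting of $H$ and the identity components of the groups $H\cap\ker l_1\cap\dots\cap\ker l_i$ with $|l_1|,\dots,|l_i|\le K$. For a constant $C_0$, let $\cE_T(\la)$ be the event that
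\[
\Bigl|\sum_{t\le n}\ln\frac{R_t^{M_t,H}}{R_t^{M,H'}}(x(t),t\la)-C_n(H)+C_n(H')\Bigr|\le2\vep\ln n+C_0
\]
for all $n\le T$ and $H'\in\mathcal H$. Put $\cE(\la)=\bigcap_T\cE_T(\la)$. By Lemma \ref{l:true}~(ii), $\wt\PP_\la(\cE(\la))\to1$ as $C_0\to\infty$, for a.e. $\la$. Define
\[
\Lambda_T(\la)=\prod_{t\le T}R_t^{M_t,H}(x(t),t\la),\qquad
\Gamma(\la,\la')=\sup_T\int_{\cE_T(\la')}\Lambda_T(\la')\,\dd\wt\PP_\la .
\]

\emph{Step 3: a flag of subtori.} For $\eta\in(0,1)$, let $X_\eta$ be the set of $\la$ with $\|k\cdot\la\|\ge2\eta$ for all $0<|k|\le2K$. Let $\la\in X_\eta$ and $\la'=\la+v$. Here $v$ lies in a ball about $0$ in the tangent space of $H$, so small that $|l\cdot v|\le\eta$ for $|l|\le K$. Discarding a null set of $v$, we assume that $l\cdot v\ne0$ for all $l\notin H^\perp$.

Put $H_0=H$. For $i=1,\dots,r$, let $l_i$ minimize $|l\cdot v|$ over the vectors $l\notin H_{i-1}^\perp$ with $|l|\le K$. Let $H_i$ be the identity component of $H_{i-1}\cap\ker l_i$, and let $\tau_i=K/|l_i\cdot v|$. Then $H_i\in\mathcal H$, $\dim H_i=r-i$, and $\tau_1\ge\dots\ge\tau_r\ge1$. For $0\le i<r$,
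\begin{equation}\label{e:nonres}
\|k\cdot\la+l\cdot\la'\|=\|(k+l)\cdot\la+l\cdot v\|\ge K/\tau_{i+1}\quad\text{if }|k|,|l|\le K,\ l\notin H_i^\perp .
\end{equation}
For $k+l=0$ this is the minimality of $l_{i+1}$. For $k+l\neq0$ the left side is at least $\eta\ge K/\tau_{i+1}$.

Let $\tau_0$ be the supremum of $2$, $\tau_1$, and the numbers $2^{j+1}$ with $j$ resonant in the sense of Lemma \ref{l:wrong}~(ii). Every $l\notin H^\perp$ maps Haar measure on $H$ to Haar measure on $\TT$. So the set of $v$ for which $j$ is resonant has measure at most $Cj^C2^{-j}$. Consequently
\begin{equation}\label{e:tau0}
\int\tau_0^{1/2}\,\dd v\le C\qquad\text{uniformly in }\la\in X_\eta .
\end{equation}

\emph{Step 4: the second moment.} We claim that
\begin{equation}\label{e:Gamma}
\Gamma(\la,\la')\le C\tau_0^{6(r+1)\vep}\prod_{i=1}^r\tau_i^\beta .
\end{equation}
Let first $T\ge\tau_0$. Split $[1,\tau_0]$ into $J_r=[1,\tau_r]$ and $J_i=(\tau_{i+1},\tau_i]$ for $0\le i<r$, and put $\tau_{r+1}=1$. Use the definition of $\cE_T(\la')$ at both ends of $J_i$, together with \eqref{e:sub} if $i<r$ and with $c(H)\le\beta r$ if $i=r$. We find that on $\cE_T(\la')$,
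\[
\prod_{t\in J_i}R_t^{M_t,H}(x(t),t\la')\le C\tau_0^{5\vep}\Bigl(\frac{\tau_i}{\tau_{i+1}}\Bigr)^{\beta i}\prod_{t\in J_i}R_t^{M,H_i}(x(t),t\la').
\]
Insert these bounds into $\Lambda_T(\la')$, drop the restriction to $\cE_T(\la')$, and integrate using independence. For $i=r$, the product on the right equals $1$. For $i<r$, its mean is at most $C\tau_0^\vep$ by \eqref{e:nonres} and Lemma \ref{l:wrong}~(i). The remaining product over $(\tau_0,T]$ has bounded mean by Lemma \ref{l:wrong}~(ii). The powers of $\tau_i/\tau_{i+1}$ telescope to the product in \eqref{e:Gamma}. If $T<\tau_0$, the same argument applies with each $\tau_i$ replaced by $\min(\tau_i,T)$ and with empty intervals omitted. This proves \eqref{e:Gamma}.

There are finitely many possible tuples $(l_1,\dots,l_r)$, and each gives linear coordinates on the tangent space of $H$. Hence $\prod_i\tau_i^\beta\in L^s(\dd v)$ for any $s>1$ with $s\beta<1$. If $\vep$ is small enough, then \eqref{e:tau0}, \eqref{e:Gamma}, and H\"older's inequality give
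\begin{equation}\label{e:int}
\int\Gamma(\la,\la+v)\,\dd v\le C\qquad\text{uniformly in }\la\in X_\eta .
\end{equation}

\emph{Step 5: conclusion.} Fix a coset $Y$ of $H$. The measure $\mathbb Q=\bigotimes_tQ_t^{M_t,H}(t\la)$ is the same for all $\la\in Y$. On the first $T$ coordinates, $\wt\PP_\la$ has density $\Lambda_T(\la)$ with respect to $\mathbb Q$. For a Borel set $W\subset Y\cap X_\eta$ and an event $\mathcal A$ depending on the first $T$ coordinates, the Cauchy--Schwarz inequality gives
\begin{align*}
\int_W\wt\PP_\la(\mathcal A\cap\cE(\la))\,\dd\la
&\le\int_{\mathcal A}\int_W\Lambda_T(\la)\mathbf 1_{\cE_T(\la)}\,\dd\la\,\dd\mathbb Q\\
&\le\mathbb Q(\mathcal A)^{1/2}\Bigl(\iint_{W\times W}\Gamma\Bigr)^{1/2}.
\end{align*}
By the monotone class theorem, the resulting inequality holds for all events $\mathcal A$.

Partition $Y\cap X_\eta$ into finitely many sets $W$ of diameter at most $\rho$, and take the disjoint events $\mathcal A=\{\wh\la\in W\}$. Summing and using the Cauchy--Schwarz inequality again, we get
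\[
\int_{Y\cap X_\eta}\wt\PP_\la\bigl(\{\wh\la=\la\}\cap\cE(\la)\bigr)\,\dd\la\le\Bigl(\sum_W\iint_{W\times W}\Gamma\Bigr)^{1/2}.
\]
By \eqref{e:int} and dominated convergence, the right side tends to $0$ as $\rho\to0$. So the left side vanishes. Integrate over the cosets, and let $\eta\to0$ and $C_0\to\infty$.
\end{proof}

\subsection{Proofs of Theorems \ref{t:code} (ii) and \ref{t:all} (ii)}

Let $c(H)<\dim H$. If $\dim H=1$, condition \eqref{e:sub} is trivial, and Proposition \ref{p:conv} applies. Otherwise, replace $H$ by a subtorus of $H$ of least dimension $r$ satisfying the same inequality, and put $\beta=c(H)/r$. Every proper subtorus $H'\subset H$ then has $c(H')\ge\dim H'\ge\beta\dim H'$. Hence $c(H)-c(H')\le\beta(r-\dim H')$, and the existence of the limits gives \eqref{e:sub}. This proves Theorem \ref{t:code}~(ii).

For the waveform $g(\th)=\al u\cos\th$ with $2\al|u|\le1$, estimate \eqref{e:cbound} and Lemma \ref{l:A} give $c(\TT)\le CM^{-\ga/3}+C\al^\ga\ln M$. Choose $M$ large and then $\al$ small, so that $c(\TT)<1$. This proves Theorem \ref{t:all}~(ii). \qed

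\subsection{Proof of Corollary \ref{c:real}}

The numbers $I_t(H)$ do not depend on the phases $\phi_n$, so we compute them with $\phi_n=0$. They are then invariant under the reflections $\th_n\mapsto-\th_n$. For the coordinate subtorus $\TT^S$, we have $I_t(\TT^S)=I(Y_S;w_tY_S+\ep_t)$.

\emph{Step 1.} Let $H_1,H_2$ be subtori, let $H_3=H_1+H_2$, and let $H_4$ be the identity component of $H_1\cap H_2$. Write $\Xi_i=\Theta+H_i$ and $X=w_tg(\Theta)+\ep_t$. The cosets $\Xi_1,\Xi_2$ are conditionally independent given $\Xi_3$, and both are functions of $\Xi_4$. Therefore
\[
I(\Xi_4;X\mid\Xi_3)\ge I(\Xi_1;X\mid\Xi_3)+I(\Xi_2;X\mid\Xi_3).
\]
By the chain rule, $I(\Xi_i;X\mid\Xi_3)=I_t(H_3)-I_t(H_i)$. So
\begin{equation}\label{e:submod}
I_t(H_3)+I_t(H_4)\le I_t(H_1)+I_t(H_2).
\end{equation}

\emph{Step 2.} Let $J$ be a finite set of times and let $s\in\RR$. We claim that the function
\[
\psi(H)=\sum_{t\in J}I_t(H)-s\dim H
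\]
attains its infimum $\psi_*$ over the subtori of $\TT^S$ at a coordinate subtorus. Dimensions satisfy \eqref{e:submod} with equality. So the nonnegative function $\psi-\psi_*$ is subadditive under sums of subtori. The sum of the $2^{|S|}$ reflected images of $H$ is a coordinate subtorus, and there $\psi-\psi_*$ is at most $2^{|S|}(\psi(H)-\psi_*)$. Since there are finitely many coordinate subtori, the claim follows by letting $\psi(H)\to\psi_*$.

\emph{Step 3.} Suppose $c(S)>|S|$ for all nonempty $S$. Choose $\beta>1$ with $c(S)\ge\beta|S|$ for all $S$. Step 2 on $\TT^d$, with $J=[1,T]$ and $s=\beta\ln T$, gives $C_T(H)\ge(\beta\dim H-o(1))\ln T$ for every $H$. So $p_\la$ is supercritical for generic $\la$.

Now let $S$ be a minimal set with $c(S)<|S|$, and put $\beta=c(S)/|S|$. Take $J=(\tau,T]$ and $s=\beta\ln(T/\tau)$. For every $S'\subset S$ we have $c(S')\ge\beta|S'|$, and so $\psi(\TT^S)\le\psi(\TT^{S'})+o(\ln T)$ uniformly in $\tau$. By Step 2, the same holds with any subtorus of $\TT^S$ in place of $\TT^{S'}$. This is \eqref{e:sub}, and Proposition \ref{p:conv} completes the proof. \qed

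\section{Discussion and additional remarks}

\subsection{Explicit thresholds}\label{ss:ex}

\begin{example}[decay exponents]
Let $w_t=t^{-\xi}$. For every law and every $u\ne0$, subadditivity shows that $\Om_{\RR u}(r)/r^2$ is bounded away from zero as $r\to0$, and that it either stays bounded or tends to infinity. So for $\xi<1/2$ all signals are recovered in \emph{every} i.i.d. noise. For $\xi=1/2$ and real noise, they are recovered exactly when $\Om_\RR(r)/r^2$ is unbounded, that is, when the Fisher information is infinite.

If the noise is real and $\Om_\RR(r)\asymp r^\kappa$, the necessary and sufficient condition is $\xi<1/\kappa$. We have $\kappa=2$ for Gaussian, Cauchy, and Student laws. We have $\kappa=1$ for uniform and exponential laws, and for Pareto laws of any tail index. For a gamma law of shape less than $2$, $\kappa$ is the shape parameter.

If a law on $\RR$ is not absolutely continuous, then $\vr$ is not continuous on $\RR$. By Lemma \ref{l:A}, $V=\{0\}$, and so recovery is possible for every $\xi$.
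\end{example}

\begin{example}[Gaussian noise]
Let $w_t=t^{-1/2}$, and let the noise be real Gaussian with variance $\sigma^2$. The classical expansion $I(Y;wY+\ep)\sim w^2\,\mathrm{Var}(Y)/(2\sigma^2)$ as $w\to0$ gives $c(S)=\sum_{n\in S}a_n^2/(4\sigma^2)$. The conditions of Corollary \ref{c:real} decouple. Each sinusoid has the threshold $a_n=2\sigma$, however many others are present.
\end{example}

\begin{example}[uniform noise]
Let $w_t=1/t$, and let the noise be uniform on $[0,1]$. For large $t$, the density of $Y_S/t+\ep_t$ equals $0$ or $1$ except near the endpoints of $[0,1]$. There it is a rescaled copy of the distribution function $F_S$ of $Y_S$, or of $1-F_S$. The noise has differential entropy zero, so $I(Y_S;Y_S/t+\ep_t)=c(S)/t$ with
\[
c(S)=\int_\RR\bigl(-F_S\ln F_S-(1-F_S)\ln(1-F_S)\bigr)\,\dd y .
\]
For one sinusoid, the substitution $y=a\cos\pi u$ and an integration by parts give
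\[
c=-2\pi a\int_0^1u\ln u\,\sin\pi u\,\dd u=\frac{2\Si(\pi)}\pi\,a,\qquad\text{where }\Si(\pi)=\int_0^\pi\frac{\sin u}u\,\dd u .
\]
So the threshold is $a=\pi/(2\Si(\pi))\approx0.848$.

For $d$ sinusoids of equal amplitude $a$, Hoeffding's inequality and the central limit theorem give $c(S)\asymp a|S|^{1/2}$. The threshold for $a$ is therefore of order $\sqrt d$. However large $a$ is, a sum of sufficiently many such sinusoids is unrecoverable, although each of them alone would be recovered.
\end{example}

\subsection{Remaining questions}

Theorem \ref{t:all} is a complete dichotomy under (W). Theorem \ref{t:code} does not decide the boundary case $c(H)=\dim H$, and its converse for $\dim H\ge2$ requires the limits, or the weaker condition \eqref{e:sub}. We have not determined which individual frequencies of an unrecoverable signal can still be found. Exponentially damped signals are not covered by (W).

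The estimators of Proposition \ref{p:est} come from a compactness argument. They locate the limits of consistent recovery, but provide neither convergence rates nor a practical algorithm.

\end{document}
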